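# Undecidability of Budgeted Dynamic Programming in Finite State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Budgeted Markov Decision Process (BMDP), one policy must trade reward against expected cost for every value of an adjustable budget. Carrara et al. (2019) address this problem by iterating a Budgeted Bellman operator. They showed that it is not a contraction, and left open whether the iteration converges and whether the fixed point is unique. We prove that both questions are undecidable on finite, fully known models with a single cost, for every rational discount factor in $(0,1)$. The fixed point cannot even be approximated. Given that it is unique and that the iteration converges to it, no algorithm can tell whether it is worth at least 99% or at most 1% of the constrained optimum. Our results on fixed points use a continuous interval of budgets that falls short of the largest expected cost by an arbitrarily small amount. Some shortfall is necessary, and a halting oracle suffices to find all fixed points. Our result on convergence needs no shortfall, and holds within the class of smooth $Q$-functions on which the operator was conjectured to contract.

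## 1 Introduction

Dynamic Programming solves a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,P,R_r,\gamma)$ by turning it into a fixed-point equation. When $\gamma<1$, the equation has one solution, value iteration converges to it, and the number of iterations needed for a given accuracy is known in advance.

A *Constrained* MDP (Altman, 1999) adds a cost $R_c$ and a budget $\beta$. Its optimum from a state $s$ is

$$V_r^*(s,\beta)=\max_\pi\ \mathbb E_s^\pi\sum_{t\ge0}\gamma^tR_r(s_t,a_t)\quad\text{s.t.}\quad \mathbb E_s^\pi\sum_{t\ge0}\gamma^tR_c(s_t,a_t)\le\beta. \tag{1}$$

A *Budgeted* MDP (Boutilier and Lu, 2016) asks for one policy that serves all budgets in an interval $\mathcal B$. To handle continuous states, Carrara et al. (2019) let the policy announce its next budget together with its action. This gives a Budgeted Bellman operator $\mathcal T$. Their Budgeted Value Iteration applies $\mathcal T$ exactly, and their Budgeted Fitted-Q approximates it from samples.

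However, $\mathcal T$ is not a contraction. Its authors observed convergence in experiments, and conjectured that $\mathcal T$ contracts on smooth $Q$-functions. One may thus hope for a test of convergence, a test of uniqueness, or at least an error bound when both properties hold. We show that none of these exists in general.

Our first contribution is a description of all fixed points of $\mathcal T$ on finite models, which lets us list them with a halting oracle. Second, we prove that no algorithm approximates the fixed point, even when it is unique and is the limit of the iteration. This is our main result. Third, we prove that existence and uniqueness are undecidable. These two results apply as soon as expected costs may exceed the largest budget, by however little. Finally, we prove that convergence is undecidable even when the budgets cover all costs and every iterate is smooth. All proofs are in Appendix A.

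## 2 Fixed Points of the Budgeted Operator

Throughout, a *finite BMDP* has finite sets $\mathcal S$ and $\mathcal A$, rational transition probabilities, non-negative rational rewards and costs, a rational $\gamma\in(0,1)$, and $\mathcal B=[0,1]$. Every state has an action of zero cost, so every budget is feasible. Our constructions list actions state by state, and a common action set is obtained by duplicating actions. Expected costs are always discounted.

Let $Q=(Q_r,Q_c)$ be a bounded function of a state $s$, an action $a$ and a next budget $b\in\mathcal B$.

**Definition 1 (Budgeted Bellman operator; Carrara et al., 2019).** Consider the points of cost at most $\beta$ in the convex hull of $\{Q(s,a,b):a\in\mathcal A,\ b\in\mathcal B\}$. The *greedy value* $V^Q(s,\beta)=(V^Q_r,V^Q_c)(s,\beta)$ is the one of largest reward, with ties broken by least cost. When all greedy values exist, set

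$$\mathcal TQ(s,a,b)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,V^Q(s',b),\qquad R=(R_r,R_c).$$

*Budgeted Value Iteration* is the sequence $Q_0=0$, $Q_{k+1}=\mathcal TQ_k$.

In the original definition, $Q$ also takes the current budget as an argument. Since $\mathcal TQ$ does not depend on it, dropping it changes neither the iterates nor the fixed points.

**Lemma 1 (Shape of the greedy value).** *Suppose that all greedy values of $Q$ exist. Let $F=V_r^Q$ and $\kappa(s)=V_c^Q(s,1)$. Then $F(s,\cdot)$ is concave and non-decreasing, and*

$$V_c^Q(s,\beta)=\min(\beta,\kappa(s)),\qquad F(s,\beta)=F(s,1)\iff\beta\ge\kappa(s).$$

*If $Q$ is continuous, then $\kappa(s)=\min(1,t)$, where $t$ is the least cost of a pair $(a,b)$ maximising $Q_r(s,\cdot,\cdot)$.*

We call $\kappa$ the *saturation vector* of $Q$. For $\kappa\in[0,1]^{\mathcal S}$ and bounded $F$, define

$$Q^{F,\kappa}(s,a,b)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\big(F(s',b),\ \min(b,\kappa(s'))\big).$$

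Let $\Phi_\kappa F(s,\beta)$ be the supremum of the mean of $Q_r^{F,\kappa}(s,\cdot,\cdot)$ over mixtures of pairs $(a,b)$ whose mean cost is at most $\beta$. The set of these mixtures does not depend on $F$, so $\Phi_\kappa$ is a $\gamma$-contraction. We write $F_\kappa$ for its fixed point, and set

$$Q^\kappa=Q^{F_\kappa,\kappa},\qquad \mathcal A_\kappa(s)=\operatorname*{arg\,max}_a Q_r^\kappa(s,a,1).$$

**Proposition 1 (Iterates and fixed points).** *In a finite BMDP:*

*(i) Every $Q_k$ is well defined, piecewise affine in $b$, and exactly computable. Its greedy reward $F_k$ and saturation vector $\kappa_k$ satisfy $F_{k+1}=\Phi_{\kappa_k}F_k$. If $\kappa_k=\kappa$ for all large $k$, then $F_k\to F_\kappa$ and $Q_k\to Q^\kappa$ uniformly.*

*(ii) The map $\kappa\mapsto Q^\kappa$ is a bijection from the solutions $\kappa\in[0,1]^{\mathcal S}$ of*

$$\kappa(s)=\min\Big\{1,\ \min_{a\in\mathcal A_\kappa(s)}\Big[R_c(s,a)+\gamma\sum_{s'}P(s'|s,a)\kappa(s')\Big]\Big\}\quad\text{for all }s \tag{2}$$

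*onto the fixed points of $\mathcal T$.*

**Proposition 2 (A halting oracle suffices).** *Equation (2) has at most $|\mathcal A|^{|\mathcal S|}$ solutions, all rational. An algorithm with a halting oracle can list them. Given a solution, the corresponding fixed point and its greedy values can be approximated to any accuracy without the oracle.*

## 3 Undecidability

### 3.1 Solving the equation

A *probabilistic automaton* consists of $d$ states, a start state $q_0$, a rational stochastic matrix $M_\sigma$ for each of two letters $\sigma$, a vector $f\in\{0,1\}^d$, and a rational cutpoint $\theta\in(0,1)$. A word $w=w_1\cdots w_n$ has acceptance probability

$$\mathrm{acc}(w)=(M_{w_1}\cdots M_{w_n}f)(q_0).$$

The automaton is *empty* if $\mathrm{acc}(w)\le\theta$ for all $w$.

Emptiness is undecidable (Nasu and Honda, 1969). We use two refinements. The halting problem many-one reduces to non-emptiness (Condon and Lipton, 1989; see Rote, 2024, Theorems 1 and 7). Emptiness also remains undecidable for $d=20$ (Hirvensalo, 2007, as sharpened in Rote, 2024, Theorem 6).

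**Theorem 1 (A constant gap).** *Fix rationals $\gamma\in(0,1)$, $p\in(0,\frac12]$ and $\varepsilon>0$. From a probabilistic automaton with $d$ states, one can compute a finite BMDP with discount $\gamma$, four actions, rewards and costs in $[0,2]$, and $3d+O_{\gamma,\varepsilon}(1)$ states, together with a state $s_0$ and a rational budget $\beta_0$, such that:*

*(i) no policy has expected cost above $1+\varepsilon$ from any state;*

*(ii) $\mathcal T$ has exactly one fixed point $Q$, and $Q_k\to Q$ and $V^{Q_k}\to V^Q$ uniformly;*

*(iii) $\gamma p\le V_r^*(s_0,\beta_0)\le\gamma p+\varepsilon$;*

*(iv) $V_r^Q(s_0,\beta_0)\ge\gamma p$ if the automaton is empty, and $V_r^Q(s_0,\beta_0)\le\gamma p^2+\varepsilon$ otherwise.*

**Corollary 1 (Inapproximability).** *Fix rationals $\gamma\in(0,1)$, $\varepsilon>0$ and $\alpha\in(0,\frac12)$. Consider finite BMDPs with discount $\gamma$ and rewards in $[0,2]$ that are promised to satisfy (i) and (ii). Even with four actions and a bounded number of states:*

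*(a) no algorithm distinguishes $V_r^Q\ge(1-\alpha)V_r^*$ from $V_r^Q\le\alpha V_r^*$ at a given $(s_0,\beta_0)$ where $V_r^*>0$;*

*(b) no algorithm computes $V_r^Q(s_0,\beta_0)$ within $\gamma/10$;*

*(c) no computable function of the BMDP bounds the number of iterations after which $\|F_k-V_r^Q\|_\infty$ stays below $\gamma/10$.*

**Remark 1 (The fixed point and the constrained optimum).** The optimum (1) is given by a linear program, so it is computable. The two facts are compatible because the fixed point can differ from it, as (iii) and (iv) show. The reason is that $\mathcal T$ gives the same budget to all successor states. In particular, the identification of $V_r^*$ with the greedy reward of a fixed point (Carrara et al., 2019, Theorem 1 and Proposition 2) does not hold in general. By (a), no algorithm can sort the instances where it is nearly right from those where it is badly wrong.

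**Theorem 2 (Existence and uniqueness).** *Fix rationals $\gamma\in(0,1)$ and $\varepsilon>0$. From a probabilistic automaton, one can compute two finite BMDPs with discount $\gamma$, four actions, and all expected costs at most $1+\varepsilon$, such that:*

- *if the automaton is empty, each has exactly one fixed point;*
- *otherwise, the first has no fixed point and the second has exactly two.*

With Proposition 2, this shows that existence, uniqueness and approximation are each Turing-equivalent to the halting problem.

**Remark 2 (The excess cost is necessary).** If no policy has expected cost above $1$ from any state, the oracle in Proposition 2 is not needed (Appendix A.3). Hence $1+\varepsilon$ cannot be replaced by $1$ in Theorems 1 and 2.

### 3.2 Running the iteration

Convergence is undecidable without any excess cost. Call $Q$ *$L$-smooth* if, for all $s,a,b,a',b'$,

$$|Q_r(s,a,b)-Q_r(s,a',b')|\le L\,|Q_c(s,a,b)-Q_c(s,a',b')|. \tag{3}$$

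**Theorem 3 (Convergence on smooth $Q$-functions).** *Fix rationals $\gamma\in(0,1)$ and $L>0$. From a two-counter machine, one can compute a finite BMDP with discount $\gamma$, two actions, and all expected costs at most $1$, in which every $Q_k$ is $L$-smooth. If the machine halts, $Q_k$ converges uniformly. Otherwise it does not converge, even pointwise.*

Halting of two-counter machines started with zero counters is undecidable (Minsky, 1967), hence so is convergence.

**Remark 3 (Contractivity on smooth functions).** Carrara et al. (2019) conjecture in their preprint (Remark 2), and state as a theorem in the proceedings version, that $\mathcal T$ contracts on $L$-smooth functions with $L<1/\gamma-1$. This would make the iterates of Theorem 3 a Cauchy sequence, so any non-halting machine gives a counterexample. The failure occurs when the budget is slack: the greedy cost is then $\kappa(s)$, which can jump.

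## 4 An Automaton Inside the Budget

All successors of a transition receive the same budget, just as all states of a probabilistic automaton receive the same letter. We exploit this by treating the digits of the budget as a word.

Fix an odd integer $m$ such that

$$\lambda:=2/m\le\min(\gamma/2,\ \varepsilon/4,\ 1/40).$$

Let $\bot$ be an absorbing state with no reward and no cost. For a measure $\nu$ on the other states, of mass at most $\gamma$, we write $\langle r,c,\nu\rangle$ for the action with reward $r$ and cost $c$ that moves to $s'$ with probability $\nu(s')/\gamma$, and to $\bot$ otherwise. The Dirac measure at $s$ is $\delta_s$.

### 4.1 Zooming on the budget

Let $J=\{j\in\mathbb Z:|j|\le(m-1)/2\}$. For $j\in J$, define

$$\psi_j(x)=\tfrac12+\tfrac{j}{4m}+\lambda\big(x-\tfrac12\big),\qquad u_j=\psi_j(0),\qquad I_j=[u_j,u_j+\lambda]\subset\big[\tfrac14,\tfrac34\big].$$

A *core state* has the two actions $\langle0,0,0\rangle$ and $\langle1,1,0\rangle$. The core state $\ell$ has no others. Every other core state also has one or two actions, with a common index $j$, of the form

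$$\mathrm{zoom}(j,\mu)=\big\langle u_j+\tfrac18,\ u_j,\ \tfrac\lambda4\mu+\tfrac{3\lambda}4\delta_\ell\big\rangle,$$

where $\mu$ is a distribution on core states. This action stretches the window $I_j$ of current budgets onto the whole interval of next budgets.

Let $\mathcal H$ be the set of concave functions on $[0,1]$ with $0\le h(x)\le\frac12\min(x,1-x)$. These functions are $\frac12$-Lipschitz. Define

$$\tau_j(x)=\frac18\min\Big(\frac{x}{u_j},\,1,\,\frac{1-x}{1-u_j-\lambda}\Big),\qquad Z_jh(x)=\begin{cases}\frac\lambda4\,h(\psi_j^{-1}(x))&x\in I_j,\\[2pt] 0&\text{otherwise.}\end{cases}$$

For a family $(h_s)$ indexed by core states, write $h_\mu=\sum_s\mu(s)h_s$.

**Lemma 2 (Core dynamics).** *For $k\ge1$ and every core state $s$, we have $\kappa_k(s)=1$ and $F_k(s,x)=x+h^k_s(x)$, where $h_s^k\in\mathcal H$ and $h^k_\ell=0$. For $s\ne\ell$, the function $h_s^1$ depends only on the index $j$ of $s$. If $\mathrm{zoom}(j,\mu)$ is the only zoom action of $s$, then*

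$$h_s^{k+1}=\tau_j+Z_jh^k_\mu. \tag{4}$$

*If $s$ has two zoom actions, $h_s^{k+1}$ is the least concave majorant of the two corresponding right-hand sides. The functions $h_s^k$ converge uniformly to limits $h_s\in\mathcal H$ that satisfy the same equations.*

### 4.2 How to search for an accepted word?

The windows $I_{-8},I_0,I_8$ have disjoint interiors. We rename the two letters $-8$ and $8$, and use $0$ as an end marker. We add to the automaton an absorbing reference state $*$ with $f(*)=\theta$.

The other core states are listed below. Here $\mu_q$ is uniform on $\{q\}\times\{-8,0,8\}$ for each automaton state $q$, including $*$. For $z\in\{\mathsf y,\mathsf n\}$, the distribution $\mu_z$ is uniform on $\{z\}\times J$.

| Core state | Zoom actions |
|---|---|
| $\top$ | $\mathrm{zoom}(0,\delta_\ell)$ |
| $(q,\sigma)$, $\sigma=\pm8$ | $\mathrm{zoom}\big(\sigma,\sum_{q'}M_\sigma(q,q')\mu_{q'}\big)$ |
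| $(q,0)$ | $\mathrm{zoom}\big(0,\ f(q)\delta_\top+(1-f(q))\delta_\ell\big)$ |
| $\mathsf y$ | $\mathrm{zoom}(0,\mu_*)$ and $\mathrm{zoom}(0,\mu_{q_0})$ |
| $\mathsf n$ | $\mathrm{zoom}(0,\mu_*)$ |
| $(z,j)$, $z\in\{\mathsf y,\mathsf n\}$, $j\in J$ | $\mathrm{zoom}\big(j,\frac12\delta_z+\frac12\mu_z\big)$ |

The states $(q,\sigma)$ run the automaton on the digits of the budget. The extra action of $\mathsf y$ is therefore useful at budgets that encode an accepted word. The states $(z,j)$ scatter the budget $\frac12$ over a dense set, so that every word is tried. Let $Y=(\mathsf y,0)$ and $N=(\mathsf n,0)$.

**Proposition 3 (Emptiness as a tie).** *If the automaton is empty, then $h_Y^k=h_N^k$ for all $k\ge1$. Otherwise $h_Y(\frac12)>h_N(\frac12)$.*

### 4.3 From a tie to a constant gap

The difference in Proposition 3 can be arbitrarily small. We amplify it through the saturation vector, using two more kinds of states.

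A *probe* has the action $\langle0,0,0\rangle$ and one *main action*, taken from the table below. The *reading* of a probe $o$ is $\rho(o)=(F_\kappa(o,1)-2)/\lambda$.

A *switch* has at least one *off action* $\langle0,0,\lambda\delta_o\rangle$ and at least one *on action* $\langle0,1-\lambda,\lambda\delta_o\rangle$, each leading to some probe $o$. It has no other actions.

We call $\kappa$ *standard* if it equals $0$ at $\bot$, equals $1$ at core states and probes, and lies in $\{\lambda,1\}$ at switches. A switch $g$ is then *off* if $\kappa(g)=\lambda$, and *on* if $\kappa(g)=1$.

| Probe | Main action | Reading for standard $\kappa$ |
|---|---|---|
| $\hat s$, for $s\in\{Y,N\}$ | $\langle2,\ 1-\frac\lambda2,\ \lambda\delta_s\rangle$ | $\frac12+h_s(\frac12)$ |
| $o_*$ | $\langle2+\frac34\lambda,\ 1,\ 0\rangle$ | $\frac34$ |
| $o(g,e)$, for a switch $g$ and $e\in\{0,\frac18\}$ | $\langle2+e\lambda,\ 1-\lambda,\ \lambda\delta_\ell+\lambda\delta_g\rangle$ | in $[e+1-\lambda,\ e+1+3\lambda]$ if $g$ is off; at most $e+\frac12+3\lambda$ if $g$ is on |

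**Lemma 3 (Switches).** *Every solution of (2) is standard. For standard $\kappa$, the readings are as in the table, $0\le F_\kappa\le3\lambda$ at switches, and (2) holds at $\bot$, core states and probes. It holds at a switch $g$ if and only if the following rule is obeyed: $g$ is on exactly when one of its on actions leads to a strictly higher reading than all its off actions.*

A switch earns almost nothing. When it is on, however, it spends all the budget it receives, and this spending is charged to any state that leads to it.

## 5 Discussion

To our knowledge, the strongest earlier negative result about $\mathcal T$ is its non-contractivity (Carrara et al., 2019). Non-contractivity alone does not preclude algorithms. For example, the value-set operator of Gan and Mandal (2026) need not contract, but it is monotone and admits a bicriteria approximation scheme. Boutilier and Lu (2016) allocate a separate budget to each successor state, and our results do not apply to their recursion. Losses of optimality similar to that of Remark 1 are known for risk-level decompositions of Conditional Value-at-Risk (Hau et al., 2023; Godbout and Durand, 2025).

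Probabilistic automata have been used to prove undecidability for partially observed planning (Madani et al., 2003), and recently for exact value thresholds in non-rectangular robust MDPs (arXiv:2612.22698). In the discounted versions of these problems, truncating the horizon changes the value by a known small amount. Theorem 1 concerns a discounted, fully observed model, and rules out any computable bound of this kind. The arithmetic step of Proposition 3 is the digit-selection rule of rational-base numeration (Akiyama et al., 2008).

The closest work to Theorem 3 is that of Balaji et al. (2019). They simulate counter programs by ordinary value iteration, using an offset variable, to show that finite-horizon planning is EXPTIME-complete. We borrow this idea, together with the embedding of signed matrices into stochastic ones due to Turakainen (1969). In ordinary discounted value iteration, the simulated computation fades geometrically. Here the cost component restores it to constant amplitude while the iterates remain smooth.

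Our results are worst-case statements about exact arithmetic, and they rely on exact or very near ties. They do not contradict the convergence observed in experiments. Theorems 1 and 2 need a continuum of next budgets, since on a finite grid the fixed-point equation can be decided in the first-order theory of the reals. The proof of Theorem 3 applies unchanged to any grid containing $0$ and $1$.

## 6 Conclusion

On finite, known models with a rational discount factor, convergence of Budgeted Value Iteration is undecidable. If budgets are continuous and expected costs may slightly exceed the largest budget, then deciding existence or uniqueness of a fixed point is as hard as the halting problem, and so is approximating it. General effective guarantees for this method must therefore restrict the models or change the operator.

# Appendices

**Outline.** Appendices A.1–A.3 prove the general facts of Section 2. Appendices A.4–A.6 analyse the construction of Section 4. Appendices A.7–A.9 prove the three theorems.

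## A Proofs of Main Results

### A.1 Lemma 1

Fix $s$. Concavity and monotonicity of $F(s,\cdot)$ follow from the definition, since the hull is convex.

If some point of the hull has reward above $F(s,\beta)$, then $V_c^Q(s,\beta)=\beta$. Otherwise, mixing the greedy point with a small amount of that point would be feasible and strictly better.

For $\beta\ge\kappa(s)$, the point $V^Q(s,1)$ is feasible, hence greedy. For $\beta<\kappa(s)$, the tie-breaking rule at budget $1$ gives $F(s,\beta)<F(s,1)$, so the greedy cost is $\beta$.

Finally, a mixture of maximal reward uses only maximisers of $Q_r$. If $t\le1$, the cheapest maximiser is greedy at budget $1$. If $t>1$, then $F(s,1)<\max Q_r(s,\cdot,\cdot)$, so $\kappa(s)=1$. ∎

### A.2 Proposition 1

(i) We have $F_0=0$ and $\kappa_0=0$, and Lemma 1 gives $Q_{k+1}=Q^{F_k,\kappa_k}$. If $F$ is continuous and piecewise affine, the hull of $Q^{F,\kappa}$ at each state is a polygon whose least cost is $0$. So the greedy values exist, and $\Phi_\kappa F$ is continuous and piecewise affine. Rational data yield rational, computable vertices. Induction proves the first claims, and the last follows because $\Phi_\kappa$ contracts.

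The same argument shows that $F_\kappa=\lim_k\Phi_\kappa^k0$ is continuous. For rational $\kappa$ it can be approximated effectively, with error at most $\gamma^k\|R_r\|_\infty/(1-\gamma)$ after $k$ steps.

(ii) Let $Q$ be a fixed point, with greedy reward $F$ and saturation vector $\kappa$. If $c=\min_s\kappa(s)$ were negative, then $Q=\mathcal TQ$ would give $Q_c\ge\gamma c$ everywhere, and so $c\ge\gamma c$, a contradiction. Thus $\kappa\in[0,1]^{\mathcal S}$, $Q=Q^{F,\kappa}$ and $F=\Phi_\kappa F$. Hence $Q=Q^\kappa$.

Conversely, take any $\kappa\in[0,1]^{\mathcal S}$. The function $Q^\kappa$ is continuous, so its greedy values exist, and its greedy reward is $F_\kappa$. Let $\kappa'$ be its saturation vector. If $\kappa'=\kappa$, then $Q^\kappa$ is a fixed point by Lemma 1. It remains to show that $\kappa'=\kappa$ is equivalent to (2).

For $\zeta\in[0,1]^{\mathcal S}$, let $b_{s,a}(\zeta)=\max\{\zeta(s'):P(s'|s,a)>0\}$. By Lemma 1, $F_\kappa(s',b)$ is maximal exactly when $b\ge\kappa'(s')$. The maximisers of $Q_r^\kappa(s,\cdot,\cdot)$ are therefore the pairs with $a\in\mathcal A_\kappa(s)$ and $b\ge b_{s,a}(\kappa')$. Since $Q_c^\kappa$ is non-decreasing in $b$, Lemma 1 gives $\kappa'=G(\kappa')$, where

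$$G(\zeta)(s)=\min\Big\{1,\ \min_{a\in\mathcal A_\kappa(s)}Q_c^\kappa\big(s,a,b_{s,a}(\zeta)\big)\Big\}.$$

As $Q^\kappa_c$ is $\gamma$-Lipschitz in $b$, the map $G$ is a contraction. So $\kappa'=\kappa$ if and only if $G(\kappa)=\kappa$, which is (2). ∎

### A.3 Proposition 2 and Remark 2

For some choice of one action $a_s$ per state, a solution of (2) satisfies

$$\kappa(s)=\min\Big\{1,\ R_c(s,a_s)+\gamma\sum_{s'}P(s'|s,a_s)\kappa(s')\Big\}.$$

For each choice, the right-hand side is a contraction. Its fixed point is rational, and is found by trying each set of states at which the minimum equals $1$ and solving a linear system. This gives a computable list of at most $|\mathcal A|^{|\mathcal S|}$ candidates.

For each candidate, the numbers $Q_r^\kappa(s,a,1)$ can be approximated effectively by A.2. Strict inequalities between them are thus semi-decidable. The oracle then determines $\mathcal A_\kappa$, and (2) can be tested exactly. The approximation claim also follows from A.2.

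For Remark 2, let $C(s)\le1$ be the largest expected cost from $s$. Each candidate is at most the expected cost of its policy $(a_s)$, so $\kappa\le C$ and $Q_c^\kappa\le1$. The constraint at budget $1$ is then vacuous, and $F_\kappa(\cdot,1)$ solves the ordinary Bellman equation for $R_r$. This function is exactly computable, hence so is $\mathcal A_\kappa$. ∎

### A.4 Lemma 2

At $\bot$, all $F_k$ and $\kappa_k$ vanish. Hence $h_\ell^k=0$ and $\kappa_k(\ell)=1$ for $k\ge1$.

Since $Q_1=R$, the function $h_s^1$ for $s\ne\ell$ interpolates linearly between $(0,0)$, $(u_j,\frac18)$ and $(1,0)$. It lies in $\mathcal H$, and $\kappa_1(s)=1$.

Assume the claims at step $k$. Under $Q_{k+1}$, the action $\mathrm{zoom}(j,\mu)$ with next budget $b$ has cost $x=u_j+\lambda b=\psi_j(b)$ and reward

$$u_j+\tfrac18+\lambda b+\tfrac\lambda4h^k_\mu(b)=x+\phi(x),\qquad \phi:=\tau_j+Z_jh_\mu^k.$$

The function $\phi$ is continuous and vanishes at $0$ and $1$. Moreover:

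- to the left of $I_j$, it is affine with slope in $[\frac16,\frac12]$;
- on $I_j$, it is concave and $\frac18$-Lipschitz;
- to the right of $I_j$, it is affine with slope in $[-\frac12,-\frac16]$.

Hence $\phi\in\mathcal H$. The actions $\langle0,0,0\rangle$ and $\langle1,1,0\rangle$ give the endpoints of the graph of $x+\phi(x)$, and mixtures give its two outer segments. With one zoom action, this graph is therefore the upper boundary of the hull.

With two zoom actions, $\phi$ is replaced by the least concave majorant of two members of $\mathcal H$. This majorant lies in $\mathcal H$, because $\frac12\min(x,1-x)$ is concave. In both cases the boundary is strictly increasing on $[0,1]$. It thus equals $F_{k+1}(s,\cdot)$, and $\kappa_{k+1}(s)=1$.

The core states and $\bot$ form a closed set on which $\kappa_k$ is constant for $k\ge1$. Proposition 1(i) gives uniform convergence there, and the equations pass to uniform limits. ∎

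### A.5 Proposition 3

**Step 1: reading a word.** Let $\Delta_q^k=h^k_{\mu_q}-h^k_{\mu_*}$, so that $\Delta_q^1=0$. In (4) the terms $\tau_j$ cancel. Since the rows of $M_\sigma$ sum to one,

$$\Delta_q^{k+1}=\tfrac13\big(f(q)-\theta\big)Z_0h_\top^k+\tfrac13\sum_{\sigma=\pm8}\sum_{q'}M_\sigma(q,q')\,Z_\sigma\Delta_{q'}^k.$$

Write $Z_w=Z_{w_1}\cdots Z_{w_n}$ and $\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_n}$. Unrolling gives

$$\Delta_{q_0}^k=\sum_{|w|\le k-2}3^{-|w|-1}\big(\mathrm{acc}(w)-\theta\big)\,Z_wZ_0h_\top^{k-1-|w|}. \tag{5}$$

**Step 2: the empty case.** All terms of (5) are non-positive. The second zoom action of $\mathsf y$ therefore contributes a function lying below that of the first. Thus $h_{\mathsf y}^k=h_{\mathsf n}^k$ for $k\ge2$. This also holds for $k=1$, as does $h^1_{(\mathsf y,j)}=h^1_{(\mathsf n,j)}$, by Lemma 2. Induction with (4) gives $h^k_{(\mathsf y,j)}=h^k_{(\mathsf n,j)}$ for all $j$ and $k$.

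**Step 3: an accepted word gives an open interval.** We have $h_\top=\tau_0$, so in the limit

$$\Delta_{q_0}=\sum_w3^{-|w|-1}\big(\mathrm{acc}(w)-\theta\big)\,Z_wZ_0\tau_0.$$

The function $Z_wZ_0\tau_0$ is positive on the interior of $\psi_w(I_0)$ and zero elsewhere. These interiors are pairwise disjoint, because $I_{-8},I_0,I_8$ have disjoint interiors and no string $w0$ is a proper prefix of another such string.

If the automaton is not empty, $\Delta_{q_0}$ is therefore positive on an open interval. By Lemma 2,

$$D:=h_{\mathsf y}-h_{\mathsf n}\ge\max(0,\,Z_0\Delta_{q_0}).$$

So $D\ge0$, and $D$ is positive at some dyadic rational.

**Step 4: propagating positivity.** Let $E=D+h_{\mu_{\mathsf y}}-h_{\mu_{\mathsf n}}$. By (4),

$$h_{(\mathsf y,j)}-h_{(\mathsf n,j)}=\tfrac12Z_jE,\qquad\text{hence}\qquad E=D+\frac1{2m}\sum_{j\in J}Z_jE.$$

The operator $\frac1{2m}\sum_jZ_j$ preserves non-negativity and has norm below $1$. Its Neumann series gives $E\ge D\ge0$. It follows that $E(x)>0$ implies $E(\psi_j(x))>0$ for every $j\in J$.

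**Step 5: reaching the budget $\frac12$.** In the coordinate $t=4x-2\in[-2,2]$, the map $\psi_j$ is $t\mapsto(2t+j)/m$. Suppose that $t=a/2^n$ with $a\in\mathbb Z$ and $n\ge1$. Since $m$ is odd and $J$ is a complete residue system, some $j\in J$ makes $a+j2^{n-1}$ divisible by $m$. Then

$$\frac{2t+j}m=\frac{a+j2^{n-1}}{m\,2^{n-1}}\in2^{-(n-1)}\mathbb Z,\qquad\Big|\frac{2t+j}m\Big|\le\frac{4+(m-1)/2}m<1.$$

After $n$ such steps we reach an integer of absolute value below $1$. This is $t=0$, that is, $x=\frac12$. Starting from the dyadic rational of Step 3, we obtain $E(\frac12)>0$. As $\psi_0(\frac12)=\frac12$,

$$h_Y(\tfrac12)-h_N(\tfrac12)=\tfrac\lambda8E(\tfrac12)>0.\qquad∎$$

### A.6 Lemma 3

**Bounds.** For any $\kappa$, induction on $\Phi_\kappa^k0$ shows that $F_\kappa$ is non-negative, zero at $\bot$, at most $1$ at core states, at most $3$ at probes, and at most $3\lambda$ at switches. Indeed, under these bounds a zoom action earns at most $u_j+\frac18+\lambda\le\frac78$, and a main action earns at most $2+\lambda(\frac98+3\lambda)\le3$.

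**Equation (2).** We read (2) at each kind of state in turn.

- At $\bot$, it is equivalent to $\kappa(\bot)=0$.
- At a core state, the only best action is $\langle1,1,0\rangle$, so (2) says $\kappa=1$.
- At a probe, the only best action is the main one. Its cost at $b=1$ is $1+\frac\lambda2$, $1$ or $1+\lambda\kappa(g)$, according to its type. So (2) says $\kappa=1$.
- At a switch, with $b=1$, an action leading to $o$ earns $\lambda F_\kappa(o,1)$. It costs $\lambda$ if it is an off action and $1$ if it is an on action. This gives the stated rule.

**Readings.** Let $\kappa$ be standard. Then $F_\kappa(s,x)=x+h_s(x)$ at core states, by Lemma 2 and Proposition 1(i). The reading of $o_*$ is immediate.

At $\hat s$, the main action has cost $1+\lambda(b-\frac12)$ and reward $2+\lambda(b+h_s(b))$. These points form a concave curve with slopes in $[\frac12,\frac32]$. The chord from the origin to its left end has slope above $2$. The whole curve thus lies on the upper boundary of the hull, and cost $1$ corresponds to $b=\frac12$.

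At $o(g,e)$, the main action has

$$Q_c=1-\lambda+\lambda\big(b+\min(b,\kappa(g))\big),\qquad Q_r=2+\lambda\big(e+b+F_\kappa(g,b)\big).$$

The reading is always at most $e+1+3\lambda$. If $g$ is off, then $b=1-\lambda$ has cost $1$, so the reading is at least $e+1-\lambda$. If $g$ is on, then $Q_c-1=\lambda(2b-1)$, so

$$Q_r\le2+\lambda\big(e+\tfrac12+3\lambda\big)+\tfrac12(Q_c-1).$$

The action $\langle0,0,0\rangle$ also satisfies this inequality, hence so does every mixture. The reading is therefore at most $e+\frac12+3\lambda$. ∎

### A.7 Theorem 1 and Corollary 1

Take $\bot$, the core states of Section 4.2, and the probes $\hat Y$ and $\hat N$. Add a switch $g_1$ with an on action to $\hat Y$ and an off action to $\hat N$. Add a state $s_0$ with the single action

$$\big\langle0,\ 0,\ \gamma p\,\delta_\ell+\gamma(1-p)\delta_{g_1}\big\rangle,$$

and let $\beta_0=\gamma(p+\lambda)$. There are $3d+2m+12$ states.

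(i) Expected costs are at most $1$ from core states, since $u_j+\lambda\le1$. They are therefore at most $1+\lambda/2$ from the probes, from $g_1$ and from $s_0$.

(ii) By Lemma 3 and Proposition 3, equation (2) has exactly one solution $\kappa$. It is standard, $g_1$ is on if and only if the automaton is not empty, and $\kappa(s_0)=\gamma(p+(1-p)\kappa(g_1))$. By Proposition 1, it suffices to show that $\kappa_k=\kappa$ for all large $k$.

Lemma 2 handles the core states. For $k\ge1$, the argument of A.6 at $\hat s$, applied to $h^k_s$, gives

$$\kappa_{k+1}(\hat s)=1,\qquad F_{k+1}(\hat s,1)=2+\lambda\big(\tfrac12+h_s^k(\tfrac12)\big).$$

By Lemma 1, $F_{k+1}(\hat s,\cdot)$ is maximal only at $1$. Hence $\kappa_{k+2}(g_1)$ equals $1$ if $h_Y^k(\frac12)>h_N^k(\frac12)$, and equals $\lambda$ otherwise. By Proposition 3, it equals $\kappa(g_1)$ for all large $k$. At $s_0$ the reward is strictly increasing in $b$, so $\kappa_{k+1}(s_0)=\gamma(p+(1-p)\kappa_k(g_1))$ for $k\ge1$.

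(iii) Consider a policy that takes $\langle1,1,0\rangle$ at $\ell$, the off action at $g_1$, and $\langle0,0,0\rangle$ at $\hat N$. Its reward and cost from $s_0$ both equal $\gamma p\le\beta_0$. Conversely, any policy earns at most $1$ from a core state, and so at most $3\lambda$ from $g_1$. It thus earns at most $\gamma p+3\lambda\le\gamma p+\varepsilon$ from $s_0$.

(iv) At $s_0$, the fixed point is

$$Q_r=\gamma\big(pb+(1-p)F_\kappa(g_1,b)\big),\qquad Q_c=\gamma\big(pb+(1-p)\min(b,\kappa(g_1))\big).$$

If the automaton is empty, $g_1$ is off. Then $b=1$ costs at most $\beta_0$ and earns at least $\gamma p$. Otherwise $Q_c=\gamma b$ and $Q_r\le pQ_c+3\lambda$. Every feasible mixture then earns at most

$$p\beta_0+3\lambda\le\gamma p^2+4\lambda\le\gamma p^2+\varepsilon.$$

This proves Theorem 1.

For Corollary 1, use automata with $d=20$, and note that $\varepsilon$ may be decreased. For (a), take $p=\alpha/2$ and $\varepsilon\le\gamma p^2$. The ratio $V_r^Q/V_r^*$ is then at least $1-p$ if the automaton is empty, and at most $2p$ otherwise. For (b), take $p=\frac12$ and $\varepsilon\le\gamma/25$. The value is then at least $0.5\gamma$ or at most $0.29\gamma$, so an estimate within $\gamma/10$ would decide emptiness. For (c), the iterates are exactly computable, so such a bound would contradict (b). ∎

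### A.8 Theorem 2

Take the BMDP of A.7 without $s_0$. Add a switch $g_2$ and the probes $o_*$, $o_1=o(g_1,\frac18)$ and $o_2=o(g_2,0)$.

In the first BMDP, $g_2$ has an on action to $o_2$ and off actions to $o_*$ and $o_1$. In the second, it has an off action to $o_2$ and on actions to $o_*$ and $o_1$. Induction on the horizon bounds all expected costs by $1+2\lambda\le1+\varepsilon$.

By Lemma 3 and Proposition 3, a solution of (2) is standard, and $g_1$ is on exactly when the automaton is not empty. Two candidates remain, one for each position of $g_2$. Each solves (2) if and only if it obeys the switch rule at $g_2$. Let $\rho^+=\max(\rho(o_*),\rho(o_1))$, and recall that $\lambda\le\frac1{40}$.

**Empty automaton.** For both candidates,

$$\rho^+\ge\tfrac98-\lambda>1+3\lambda\ge\rho(o_2).$$

The rule requires $g_2$ to be off in the first BMDP and on in the second. Each has exactly one solution.

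**Non-empty automaton.** Here $\rho(o_1)\le\frac58+3\lambda<\frac34$, so $\rho^+=\frac34$. We have $\rho(o_2)>\frac34$ if $g_2$ is off, and $\rho(o_2)<\frac34$ if $g_2$ is on. In the first BMDP, the rule requires $g_2$ to be on exactly when it is off, so there is no solution. In the second, both candidates obey the rule.

Proposition 1(ii) concludes the proof. ∎

### A.9 Theorem 3

**Step 1: a piecewise-linear simulation.** The machine has counters $c_1,c_2$, initially zero, and starts at instruction $1$. Instruction $i$ acts on a counter $c_{e(i)}$ and is of one of two kinds:

- an *increment* adds one to the counter and jumps to $i^+$;
- a *test* jumps to $i^0$ if the counter is zero, and otherwise decrements it and jumps to $i^+$.

A jump may lead to a halting label, which is not an instruction. We may assume that the machine empties its counters before halting.

Use coordinates $c_1,c_2$ and, for each instruction $i$, coordinates $p_i,t_i,z_i$. Update them simultaneously by taking the positive parts of the following expressions:

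$$t_i'=p_i,\qquad z_i'=\begin{cases}p_i-c_{e(i)}&i\text{ is a test},\\0&\text{otherwise},\end{cases}\qquad p_j'=\sum_{i:\,i^+=j}(t_i-z_i)+\sum_{i:\,i^0=j}z_i,$$

$$c_e'=c_e+\sum_{i\text{ increments }c_e}t_i-\sum_{i\text{ tests }c_e}(t_i-z_i).$$

This is a recursion $\xi_{k+1}=(W\xi_k)_+$ with an integer $n\times n$ matrix $W$. Let $\xi_0$ have $p_1=1$ and all other coordinates zero.

At even times, $t=z=0$ and $p$ marks the current instruction. At the next time, $p=0$, $t$ marks that instruction, and $z$ records whether it is a test of a zero counter. The following update executes the instruction.

If the machine halts, then $\xi_k=0$ for all large $k$. Otherwise, some coordinate $p_i$ equals $1$ at infinitely many even times, and equals $0$ at all odd times.

**Step 2: the BMDP.** Index the coordinates by $1,\dots,n$. Add an index $0$, with $W_{0j}=0$ and $\xi_k(0)=0$. Let $\nu_0$ be uniform on $\{0,\dots,n\}$. Choose a rational $\eta>0$ small enough that each

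$$\nu_i=\nu_0+\eta\sum_{j=1}^nW_{ij}(\delta_j-\delta_0)$$

is a probability distribution. Let $\omega=\gamma/4$ and $v(i)=\frac L8(2-\xi_0(i))\in[\frac L8,\frac L4]$. Write $\nu v$ for the mean of $v$ under $\nu$. Each state $i\in\{0,\dots,n\}$ has the actions

$$a_0=\langle v(i)-\omega\,\nu_0v,\ 0,\ \omega\nu_0\rangle,\qquad a_1=\langle v(i)-\omega\,\nu_iv,\ \tfrac12,\ \omega\nu_i\rangle.$$

Add $\bot$ and, for each $i$, a state $i'$ with the single action $a_0=\langle0,0,\omega\delta_i\rangle$. Rewards are non-negative, and expected costs are at most $\frac1{2(1-\omega)}\le\frac23$.

**Step 3: the iterates run the machine.** All costs $Q_{k,c}$ are at most $\frac12+\omega<1$, so the constraint at budget $1$ is vacuous. Hence $y_k(i)=F_k(i,1)-v(i)$ satisfies

$$y_{k+1}(i)=\omega\max(\nu_0y_k,\ \nu_iy_k)=\omega\,\nu_0y_k+\omega\eta\Big(\sum_jW_{ij}\big(y_k(j)-y_k(0)\big)\Big)_+.$$

Since $y_0=-v$, we have $y_k\le0$ and $y_k\to0$. By induction,

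$$y_k(i)-y_k(0)=\tfrac L8(\omega\eta)^k\,\xi_k(i).$$

So for $k\ge1$, we have $Q_{k,r}(i,a_1,1)>Q_{k,r}(i,a_0,1)$ exactly when $\xi_k(i)>0$. Lemma 1 gives

$$\xi_k(i)>0\ \Rightarrow\ \kappa_k(i)\ge\tfrac12,\qquad \xi_k(i)=0\ \Rightarrow\ \kappa_k(i)\le\omega\max_{0\le j\le n}\kappa_{k-1}(j)\le\tfrac14. \tag{6}$$

**Step 4: smoothness.** The function $Q_0=0$ is $L$-smooth. Suppose that $Q_k$ is, and fix a state $s$. Some pair $(a,b)$ has cost zero, so (3) gives $F_k(s,\beta)\le F_k(s,0)+L\beta$. Being concave and non-decreasing, $F_k(s,\cdot)$ is therefore $L$-Lipschitz. It is constant beyond $\kappa_k(s)$, so for $b\le b'$,

$$0\le F_k(s,b')-F_k(s,b)\le L\big(\min(b',\kappa_k(s))-\min(b,\kappa_k(s))\big). \tag{7}$$

Averaging (7) over successors proves (3) for $Q_{k+1}$ when $a=a'$. Distinct actions occur only at the states $i$. There the costs differ by at least $\frac12-\omega\ge\frac14$. The rewards lie in $[0,v(i)]\subset[0,\frac L4]$, because $y_k\le0$. So (3) holds in this case too.

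**Step 5: convergence.** Suppose that the machine halts. Then (6) gives $\kappa_k(i)\to0$ for all $i$. By (7) and $y_k\to0$, we get $F_k(i,\cdot)\to v(i)$ uniformly. All transitions lead to $\{0,\dots,n,\bot\}$, so $Q_k$ converges uniformly.

Suppose that the machine does not halt. By Step 1 and (6), for some $i$ the sequence $\kappa_k(i)$ is infinitely often at least $\frac12$ and infinitely often at most $\frac14$. Hence $Q_{k+1,c}(i',a_0,1)=\omega\,\kappa_k(i)$ does not converge. ∎
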